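# A nearly uniformly best confidence bound for the false discovery proportion over a forest of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post hoc bound lets the user choose a selection set after seeing the data, but the bound itself must be chosen beforehand. This paper determines the price of choosing it afterwards, for $m$ independent $p$-values and among monotone bounds that do not distinguish between $p$-values above a fixed $\tau<1$. Given a forest of $K\ge\log m$ regions, we build a single bound $\widehat V$ such that $\widehat V\le V+3\sqrt{V\Lambda}+7\Lambda$ for all data, all selection sets and every such bound $V$ that uses $D$ of the regions. Here $\Lambda$ is of order $D\log K$, and this order cannot be improved. The whole curve of $\widehat V$ over a path of selection sets is computed in time $O(m\log^3m)$. Without any structure, we show that any fixed number of bounds can still be merged, at the price $m/\log m$, which is also the optimal order.

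## 1 Introduction

In exploratory studies such as genome scans or brain imaging, the hypotheses that get reported are picked after the data have been inspected. Confidence bounds on the number of false discoveries make this practice legitimate.

Formally, let $p=(p_1,\dots,p_m)$ be the $p$-values, let $\mathbb N_m^*=\{1,\dots,m\}$, and let $\mathcal H_0$ be the set of true nulls. A post hoc bound at level $\alpha$ is a function $V$ such that
$$\mathbb P\big(\forall S\subseteq\mathbb N_m^*,\ |S\cap\mathcal H_0|\le V(p,S)\big)\ge1-\alpha.\tag{1}$$
Then $V(p,S)/|S|$ bounds the False Discovery Proportion (FDP) of any selection $S$.

Such bounds go back to Genovese and Wasserman (2006) and Goeman and Solari (2011). Blanchard et al. (2020) derive them from reference families. Durand et al. (2020) exploit regions that form a forest, such as genes within chromosomes, and Durand (2025) computes the resulting bound along a whole path of selections by a greedy algorithm. Xu et al. (2024) combine bounds on prespecified sets. Most recently, Périer et al. (2026) improve the forest bound by attaching a local envelope to each region.

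The user is left with many bounds and no way to rank them. In the experiments of Durand et al. (2020), the Simes bound wins for strong signals and the forest bound for dense local ones, which led these authors to a hybrid of the two. Admissibility does not settle the matter, since all admissible local tests give admissible procedures (Goeman et al., 2021; see also Tran et al., 2026). The $m$-consistency of Meah et al. (2024) is quantitative, but it evaluates a bound on the output of one reference procedure. We therefore ask whether one bound can be almost as small as all the others, on every data set and every selection set.

The main contribution of this paper is a positive answer under independence, with the optimal order of the loss. Section 2 defines the competing bounds. They are monotone in $p$ and treat large $p$-values alike, but they may be built by any method and need only have level $1/2$. Section 3 constructs a bound $\widehat V$ with three properties.

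- It is within a square-root term of every competitor that uses $D$ regions of the forest, deterministically and for all $D$ at once (Theorem 3.2).
- No valid bound achieves a loss of smaller order (Theorem 3.3).
- If the law of the data depends on $D$ regions, the comparison extends to competitors with no symmetry at all, along an entire path (Theorem 3.4).

Section 4 removes all structure. We prove that every competitor becomes valid at any fixed confidence level after an asymptotically negligible inflation, so that finitely many of them can always be merged. The proof adapts the theory of influences of Boolean functions. Section 5 gives the algorithm, Section 6 concludes, and the proofs are in Section 7.

To our knowledge, these are the first quantitative comparisons of a post hoc bound with all valid bounds of such a class. The nearest result in spirit that we know concerns global tests under arbitrary dependence, where the Simes function is the minimum of all symmetric merging functions (Vovk et al., 2022).

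## 2 Notation and competing bounds

### 2.1 Multiple testing notation

Let $m\ge2$. We work under the assumption of Durand et al. (2020):

**(Indep)** The $p_i$, $i\in\mathcal H_0$, are independent, satisfy $\mathbb P(p_i\le t)\le t$, and are independent of $(p_i)_{i\notin\mathcal H_0}$.

A *bound at level* $\beta$ is a measurable function $V(p,S)\ge0$, defined for $p\in[0,1]^m$ and $S\subseteq\mathbb N_m^*$, that satisfies (1) with $\beta$ in place of $\alpha$, for every $\mathcal H_0$ and every law obeying (Indep). We allow real values, since integer parts can always be taken. A *path* is a sequence $S_\ell=\{i_1,\dots,i_\ell\}$, where $(i_1,\dots,i_m)$ is an ordering of $\mathbb N_m^*$. We write $B_{\le t}=\{i\in B:p_i\le t\}$ and $B_{>t}=B\setminus B_{\le t}$.

Throughout, $\alpha\in(0,1/2)$ and $\tau\in[1/2,1)$ are fixed, and $\sigma=1-\tau$.

### 2.2 Regular bounds

Let $p^\tau$ be the vector $p$ with every coordinate larger than $\tau$ replaced by $1$.

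**Definition 2.1.** A bound $V$ is *monotone* if $V(p,S)$ is nondecreasing in each $p_i$. It is *regular* if, in addition, $V(p,S)=V(p^\tau,S)$.

The Bonferroni and Simes bounds are regular, as are their closed testing versions. So is the forest bound of Durand et al. (2020) when its thresholds range over $[0,\tau]$, and so is closed testing with any monotone local tests based on $p^\tau$. For any monotone bound $V$, the bound $V(p^\tau,S)$ is regular. Theorem 3.3 will show that some truncation is necessary.

### 2.3 Forests and the bounds that use them

Let $R_1,\dots,R_K$ be deterministic, distinct, nonempty regions with a forest structure: any two are nested or disjoint. A permutation $g$ of $\mathbb N_m^*$ acts on $p$ by $(gp)_{g(i)}=p_i$.

**Definition 2.2.** A bound $V$ *uses $D$ regions*, $0\le D\le K$, if there are $D$ regions such that $V(gp,gS)=V(p,S)$ for all $p$, all $S$ and every $g$ that maps each of these regions onto itself.

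Classing the hypotheses by the smallest of the $D$ regions that contains them, if any, gives a partition into at most $D+1$ *blocks*. The permutations of Definition 2.2 are those that preserve each block. The case $D=0$ covers all bounds that ignore the structure.

Doing the same with all $K$ regions gives at most $K+1$ *atoms*. We list them in depth-first order, so that each region is a union of consecutive atoms. Let $\mathcal T$ be a balanced binary tree whose leaves are the atoms in this order, each node being identified with the union of its leaves. Every branch has at most $H=\lceil\log_2(K+1)\rceil$ internal nodes, whatever the depth of the forest. We denote by $\mathfrak P$ the set of partitions of $\mathbb N_m^*$ into nodes of $\mathcal T$.

## 3 New bound

### 3.1 Construction

Let $J=\lceil\log_2m\rceil$ and $\mathcal L=\{2^{-1},\dots,2^{-J}\}$. For $B\subseteq\mathbb N_m^*$ and $\lambda\ge0$, put
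$$h_B=\min_{0\le s\le\tau}\frac{|B_{>s}|}{1-s},\qquad F_B^\lambda(S)=\min_{0\le t\le\tau}\Big(e^\lambda h_Bt+|S\cap B_{>t}|\Big).$$
Both minima are attained in $\{0\}\cup\{p_i:i\in B_{\le\tau}\}$. The quantity $h_B$ is the smallest Storey (2002) estimate of $|B\cap\mathcal H_0|$. With $c_\lambda=e^\lambda/(\sigma\lambda)$, we define
$$\widehat V(p,S)=|S|\wedge\min_{\lambda\in\mathcal L}\ \min_{Q\in\mathfrak P}\Big\{\sum_{B\in Q}F_B^\lambda(S)+c_\lambda\big(6|Q|+2\log(J/\alpha)\big)\Big\}.\tag{2}$$

**Theorem 3.1** (Validity). *$\widehat V$ is a bound at level $\alpha$.*

The proof is in Section 7.2. In the terms of Blanchard et al. (2020), it controls the joint error rate of the exponentially large reference family with regions $\bigcup_{B\in Q}B_{\le t_B}$.

Minimizing a sum of local envelopes over partitions is the construction of Périer et al. (2026), and (2) differs from it in two ways. It uses the balanced tree in place of the forest, which gives access to differences of regions. It also does not split $\alpha$ among the nodes. Their deviations are added before being bounded, so that each node costs a constant, much as in penalized dyadic partitioning (Donoho, 1997). With an even split of $\alpha$, our proof would give $D\log^2K$ instead of $D\log K$ below.

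### 3.2 Comparison with all bounds that use $D$ regions

For $\delta\in(0,1)$, let $\Lambda(D,\delta)=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\frac{6+12DH+2\log(J/\alpha)}{\sigma},\qquad\Lambda_2=\frac{3(D+1)}{\sigma}\log\frac{4(D+1)J}{\delta}.$$
For fixed $\delta$, $D\ge1$ and $K\ge2\vee\log m$, this is of order $(D\log K+\log(1/\alpha))/\sigma$.

**Theorem 3.2** (Uniform comparison). *Let $V$ be any regular bound at level $1/2$ that uses $D$ regions, and let $\Lambda=\Lambda(D,1/4)$. Then, for every $p\in[0,1]^m$ and every $S\subseteq\mathbb N_m^*$,*
$$\widehat V(p,S)\le V(p,S)+3\sqrt{V(p,S)\Lambda}+7\Lambda.\tag{3}$$

The proof is in Section 7.3. Since (3) is deterministic, the number $D$, the regions and the bound $V$ can all be chosen after seeing $p$ and $S$. Such a search lowers the FDP bound given by $\widehat V$ by at most $3\sqrt{\Lambda/|S|}+7\Lambda/|S|$, which vanishes as soon as $|S|\gg\Lambda$.

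**Theorem 3.3** (Optimality). *There are absolute constants $c,C>0$ with the following property. Let $K\ge C$, $1\le D\le\sqrt K$, $D\log K\ge C\log(1/\alpha)$ and $v\ge2\log(1/\alpha)/\sigma$. There are $m$ and a forest of $K$ regions such that, for every bound $W$ at level $\alpha$, one can find $p$, $S$ and a regular bound $V$ at level $\alpha$ using $D$ regions with*
$$V(p,S)\le v\qquad\text{and}\qquad W(p,S)\ge v+c\Big(\sqrt{\frac{vD\log K}{\sigma}}+\frac{D\log K}{\sigma}\Big).$$

The proof is in Section 7.4. No monotonicity is required of $W$. In this range, and for $K\ge\log m$, the loss in (3) thus has the right order jointly in $V$, $D$, $K$ and $\tau$. Taking $v=2\log(1/\alpha)/\sigma$ and $\tau\to1$ shows that no loss of order $o(V)$ is possible against untruncated competitors.

### 3.3 Comparison with arbitrary bounds on a path of selection sets

Some bounds use all $K$ regions, or give a weight to each hypothesis. No pointwise comparison can hold with all of them, because one of them may have guessed where the signal is. The symmetry can, however, be moved from the bound to the data.

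**Theorem 3.4** (Comparison of curves). *Fix $D$ regions. Let $p$ and the path $(S_\ell)$ be random, and assume that $(gp,(gS_\ell))$ has the same law as $(p,(S_\ell))$ for every $g$ preserving each of these regions. Let $V$ be any regular bound at level $\beta$. Then, with probability at least $1-\beta-\delta$, inequality (3) holds with $\Lambda=\Lambda(D,\delta)$ for all the sets $S_1,\dots,S_m$.*

The assumption holds in the two-group model when the proportion and the law of the alternatives are constant on each block. The path may rank the hypotheses by $p$-value or by oracle local false discovery rate, with ties broken at random. The competitor may be designed with full knowledge of this model, whereas $\widehat V$ only knows the forest.

In the proof (Section 7.3), the greedy pass of Durand (2025) serves as a lower-bound device. It produces a single null configuration that is nearly least favorable for all the $S_\ell$ at once.

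**Remark 3.5** (Overlapping intervals). The initial segments $\{1,\dots,k\}$ form a forest, and $D$ intervals are determined by at most $2D$ of them. Theorems 3.2 and 3.4 therefore also cover arbitrary intervals, which are the regions of Meijer et al. (2015).

**Remark 3.6** (Local dependence). Suppose only that the null $p$-values are super-uniform and can be split into $\chi$ unknown classes, each made of independent variables. Then (2) remains valid if its penalty is multiplied by $\chi$ and $\alpha$ is replaced by $\alpha/\chi$ (see Section 7.2). Theorems 3.2 and 3.4 hold with the same changes in $\Lambda_1$, against the same competitors.

### 3.4 Illustration on an example

Let $m=n^4$ with $n$ large, and $R_k=\{1,\dots,k\}$. Let $B$ be an interval of length $n^2$ in the second half of $\mathbb N_m^*$, and let $S\subseteq B$ have $n$ elements. Put $p_i=n^{-2}$ on $S$ and $p_i=1$ elsewhere. Then $F_B^0(S)\le1$, and inequality (6) below, with $D=2$, gives $\widehat V(p,S)=O(\log m)$. The FDP bound tends to $0$.

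Consider instead any bound of the form
$$\min_{Q\subseteq\{1,\dots,K\}}\Big(\sum_{k\in Q}V_k(p,S\cap R_k)+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big),$$
where $V_k$ is a monotone, permutation-invariant bound at level $1/2$ for the hypotheses of $R_k$. A region that meets $S$ has more than $m/2$ elements. With probability above $1/2$, a uniform sample $q$ on it has at least $n$ values below $n^{-2}$. Hence some such $q$ satisfies $V_k(q,S')\ge|S'|$ for all $S'\subseteq R_k$. A permutation of $q$ lies below $p$, so $V_k(p,S\cap R_k)\ge|S\cap R_k|$.

The FDP bound is thus equal to $1$ for the Simes bound, for the forest and hybrid bounds of Durand et al. (2020), and for the bound of Périer et al. (2026) on this forest with any such local envelopes.

## 4 Merging bounds without any structure

The hybrid bound of Durand et al. (2020) is cheap because their forest bound depends only weakly on its level. We now show that every regular bound has this property in a suitable sense. No forest and no symmetry are involved.

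**Theorem 4.1** (Raising the confidence level). *Let $V$ be any regular bound at level $1/2$, let $k\ge2$ be an integer, and let*
$$Z=\max_S\big((|S\cap\mathcal H_0|\wedge k)-V(p,S)\big)_+.$$
*Under (Indep),*
$$\mathbb E\exp\Big(\frac{\sigma\log k}{100\,k}Z\Big)\le4.$$

The proof is in Section 7.5. The statement does not depend on $m$. It does not follow from the usual concentration inequalities, since changing one $p$-value may change $V$ by any amount.

**Corollary 4.2** (Merging). *Let $V_1,\dots,V_M$ be regular bounds at level $1/2$, and let $V_{\min}$ be their minimum.*

*(i) $V_{\min}+100\,m\log(4M/\alpha)/(\sigma\log m)$ is a bound at level $\alpha$.*

*(ii) There are an absolute constant $C$ and a bound $\widetilde V$ at level $\alpha$ such that, for every $v\ge3$ with*
$$\varepsilon(v):=\frac{C\,(\log(M/\alpha)+\log\log v)}{\sigma\log v}\le1,$$
*the inequality $V_{\min}(p,S)\le v$ implies $\widetilde V(p,S)\le(1+\varepsilon(v))v$.*

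**Proposition 4.3** (Optimality). *There is $c_\alpha>0$ such that, for all large $m$, two regular bounds $V_1,V_2$ at level $\alpha$ have the following property. For every bound $W$ at level $\alpha$, there is $p$ with*
$$W(p,\mathbb N_m^*)\ge V_1(p,\mathbb N_m^*)\wedge V_2(p,\mathbb N_m^*)+c_\alpha\frac{m}{\log m}.$$

Both are proved in Section 7.6. Choosing between two arbitrary regular bounds thus costs order $m/\log m$ in the worst case. Choosing among all those that use $D$ regions of a forest costs only $O(\sqrt{m\Lambda})$.

## 5 Implementation

For each $\lambda\in\mathcal L$ and each node $B$, we store an array $A_{\lambda,B}$ indexed by the sorted thresholds $t\in\{0\}\cup\{p_i:i\in B_{\le\tau}\}$.

**Algorithm 1** (Computation of $(\widehat V(p,S_\ell))_{1\le\ell\le m}$).

1. Compute all $h_B$. Set $A_{\lambda,B}[t]\leftarrow e^\lambda h_Bt$ and $Vec_{\lambda,B}\leftarrow6c_\lambda$.
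2. For $\ell=1,\dots,m$:
   1. For each $\lambda\in\mathcal L$ and each node $B\ni i_\ell$, from the leaf to the root:
      - add $1$ to $A_{\lambda,B}[t]$ for all $t<p_{i_\ell}$;
      - set $Vec_{\lambda,B}\leftarrow6c_\lambda+\min_tA_{\lambda,B}[t]$;
      - if $B$ has children $B',B''$, set $Vec_{\lambda,B}\leftarrow Vec_{\lambda,B}\wedge(Vec_{\lambda,B'}+Vec_{\lambda,B''})$.
   2. Output $\ell\wedge\min_\lambda\big(Vec_{\lambda,\mathbb N_m^*}+2c_\lambda\log(J/\alpha)\big)$.

**Proposition 5.1** (Fast curve computation). *Given the ordered atoms, Algorithm 1 computes the curve of $\widehat V$ on any path in $O(mH\log^2m)=O(m\log^3m)$ operations.*

The proof is in Section 7.7.

**Remark 5.2.** The constants in (2) are not optimized, and existing bounds can be smaller when $|S|$ is not large compared with $\Lambda$. One can take the minimum of any of them at level $0.99\alpha$ and of $\widehat V$ at level $0.01\alpha$. This keeps (3) and adds only $2\log(100)/\sigma$ to $\Lambda$.

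## 6 Conclusion

Under independence, the choice among regular bounds for a forest matters only up to a term of order $\sqrt{VD\log K}+D\log K$. One explicit bound achieves this for all $D$, and its curve can be computed in near-linear time. Without structure, any fixed list of regular bounds can still be merged at a vanishing relative cost, but this cost decays only logarithmically. That last result is asymptotic in nature, and its constant is too large for direct use.

Several questions remain. We have not studied the numerical behavior of $\widehat V$, whose penalty should be sharpened for practice. The optimal dependence on $M$ in Corollary 4.2 is open. Our arguments also do not cover strongly dependent $p$-values or non-monotone competitors.

## 7 Proofs

We use two standard facts. First, a binomial or Poisson law with integer mean has this mean as a median (Jogdeo and Samuels, 1968; the Poisson case follows by taking limits). Second, on an enlarged probability space, there are independent uniform variables $U_i\le p_i$, $i\in\mathcal H_0$, given by the randomized probability integral transform.

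### 7.1 Linear bands for a uniform sample

Let $a_\lambda=(e^\lambda-1)/\lambda$ and $b_\lambda=(1-e^{-\lambda})/\lambda$, so that $b_\lambda<1<a_\lambda=e^\lambda b_\lambda$. The next lemma uses a Poisson comparison, as in Katsevich and Ramdas (2020).

**Lemma 7.1.** *Let $G(t)$ be the number of points in $[0,t]$ among $n$ independent uniform variables, and let $\lambda>0$, $x\ge0$. Each of the following holds for all $t\in[0,1]$ with probability at least $1-2e^{-x}$:*
$$\begin{aligned}&\text{(a) } G(t)\le a_\lambda nt+x/\lambda,&&\text{(c) } n-G(t)\le a_\lambda n(1-t)+x/\lambda,\\&\text{(b) } G(t)\ge b_\lambda nt-x/\lambda,&&\text{(d) } n-G(t)\ge b_\lambda n(1-t)-x/\lambda.\end{aligned}$$

*Proof.* Extend the sample to an infinite sequence, and let $\Pi(t)$ count the points in $[0,t]$ among its first $\nu$ terms, where $\nu$ is an independent Poisson$(n)$ variable. Then $\Pi$ is a Poisson process of rate $n$. The processes $e^{\lambda(\Pi(t)-a_\lambda nt)}$ and $e^{\lambda(b_\lambda nt-\Pi(t))}$ are nonnegative martingales with mean $1$. By the maximal inequality, $\Pi$ violates each of (a) and (b) with probability at most $e^{-x}$.

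We have $\Pi\ge G$ on $\{\nu\ge n\}$ and $\Pi\le G$ on $\{\nu\le n\}$. Each of these events is independent of $G$ and has probability at least $1/2$, which gives (a) and (b). Reflecting the sample about $1/2$ and taking left limits gives (c) and (d). ∎

### 7.2 Proof of Theorem 3.1

Fix $\lambda\in\mathcal L$. For a node $B$, let $n_B=|B\cap\mathcal H_0|$, and let $X_B$ be the smallest $x\ge0$ for which $(U_i)_{i\in B\cap\mathcal H_0}$ satisfies (a) and (d). Then $\mathbb P(X_B>x)\le4e^{-x}$. So $X_B$ is stochastically smaller than $\log4$ plus a standard exponential variable, and $\mathbb Ee^{X_B/2}\le4$.

Applying (d) at the minimizer defining $h_B$ gives $b_\lambda n_B\le h_B+X_B/(\sigma\lambda)$. Then (a) gives, for all $t\le\tau$,
$$|\mathcal H_0\cap B_{\le t}|\le e^\lambda h_Bt+\frac{X_B}\lambda\Big(1+\frac{e^\lambda\tau}\sigma\Big)\le e^\lambda h_Bt+c_\lambda X_B.$$
Hence, for all $S$,
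$$|S\cap B\cap\mathcal H_0|\le F_B^\lambda(S)+c_\lambda X_B.\tag{4}$$

For $Q\in\mathfrak P$, the variables $X_B$, $B\in Q$, are independent. Markov's inequality yields
$$\mathbb P\Big(\sum_{B\in Q}X_B>6|Q|+2\log(J/\alpha)\Big)\le(4e^{-3})^{|Q|}\frac\alpha J\le4^{-|Q|}\frac\alpha J.\tag{5}$$
Let $z_B$ be the sum of $4^{-|Q|}$ over the partitions $Q$ of $B$ into nodes. It equals $1/4$ at a leaf and $1/4+z_{B'}z_{B''}$ at a node with children $B',B''$. So $z_B\le1/2$ by induction. With probability at least $1-\alpha$, the event in (5) therefore occurs for no pair $(\lambda,Q)$. Summing (4) over $B\in Q$ concludes the proof. ∎

For Remark 3.6, apply this last argument to each class at level $\alpha/\chi$. The sum of the variables $X_B$ of the classes satisfies (a) and (d) for the pooled sample, so (4) holds with this sum.

### 7.3 Proofs of Theorems 3.2 and 3.4

Fix $D$ regions, let $\pi$ be their partition into blocks, and let $\mathcal G$ be the group of permutations preserving each block. Put
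$$F_\pi(p,S)=\sum_{B\in\pi}F_B^0(S),$$
and note that $F_\pi(gp,gS)=F_\pi(p,S)$ for $g\in\mathcal G$. We show that $\widehat V$ is not much above $F_\pi$, and that a regular bound cannot be much below it.

#### 7.3.1 Upper bound on $\widehat V$

Along the list of atoms, the block changes at no more than $2D$ places. Starting from the root of $\mathcal T$, split every node that has such a place in its interior. Each place causes at most $H$ splits. We obtain $Q\in\mathfrak P$ that refines $\pi$, with $|Q|\le1+2DH$.

Let a block $B$ be the union of the nodes $B'\in Q$ that it contains. Using the minimizer $s$ of $B$ in each $B'$ gives $\sum h_{B'}\le h_B$. Using the minimizer $t$ of $B$ then gives $\sum F_{B'}^0(S)\le F_B^0(S)$. Since $F^\lambda_{B'}\le e^\lambda F^0_{B'}$, we get
$$\widehat V(p,S)\le e^\lambda\big(F_\pi(p,S)+\Lambda_1/\lambda\big)\qquad\text{for all }p,\ S,\ \lambda\in\mathcal L.\tag{6}$$

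#### 7.3.2 A least favorable null set

Fix $p$ and a path. Let $x=\log(4(D+1)J/\delta)\ge1$ and $y_\lambda=1+x/\lambda$. For a block $B$, write $h=h_B$ and define
$$n=0\vee\max_{\lambda\in\mathcal L}\Big\lfloor\frac{h-y_\lambda/\sigma}{a_\lambda}\Big\rfloor,$$
$$\zeta(t)=0\vee\max_{\lambda\in\mathcal L}\Big\{\Big(b_\lambda nt-\frac x\lambda\Big)\vee\Big(n-a_\lambda n(1-t)-\frac x\lambda\Big)\Big\}.$$
Then $\zeta(0)=0$, and for every $\lambda\in\mathcal L$,
$$n\ge b_\lambda n\ge e^{-\lambda}h-y_\lambda/\sigma-1.\tag{7}$$

Call $I\subseteq B$ *feasible* if $|I|\le n$ and $|I_{\le t}|\le\zeta(t)$ for all $t\in[0,\tau]$. Visit the elements of $B$ in the order of the path, and accept each one whose addition keeps the accepted set feasible. Let $I_B$ be the final set. We claim that, for $A=S_\ell\cap B$,
$$|I_B\cap A|\ge n\wedge\inf_{0\le t\le\tau}\big(\zeta(t)-1+|A_{>t}|\big).\tag{8}$$
This is clear if $|I_B\cap A|=n$. If no element of $A$ was refused, take $t=0$. In the remaining case, each refused $i\in A$ has a threshold $t_i\in[p_i,\tau]$ with $|(I_B\cap A)_{\le t_i}|>\zeta(t_i)-1$. Let $t$ be the largest $t_i$. Every element of $A_{>t}$ was accepted, and (8) follows.

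We draw two consequences. First, $|I_B|=n$. Indeed, if $n\ge1$, the $\lambda$ attaining the maximum in the definition of $n$ satisfies $h-a_\lambda n\ge y_\lambda/\sigma$. So, for $t\le\tau$,
$$\zeta(t)-1+|B_{>t}|\ge n-y_\lambda+(h-a_\lambda n)(1-t)\ge n,$$
and we apply (8) with $A=B$.

Second, for every $\lambda\in\mathcal L$ and $t\le\tau$, (7) gives
$$\zeta(t)-1+|A_{>t}|\ge e^{-\lambda}\big(ht+|A_{>t}|\big)-y_\lambda-\tau\Big(\frac{y_\lambda}\sigma+1\Big)\ge e^{-\lambda}F_B^0(S_\ell)-\frac{y_\lambda}\sigma-1.$$
The same lower bound holds for $n$, by (7) and because $F_B^0(S_\ell)\le h$ (take for $t$ the minimizer defining $h$). Moreover $y_\lambda/\sigma+1\le3x/(\sigma\lambda)$. Summing (8) over the blocks, the set $I=\bigcup_BI_B$ satisfies
$$|I\cap S_\ell|\ge e^{-\lambda}F_\pi(p,S_\ell)-\Lambda_2/\lambda\qquad\text{for all }\ell\text{ and }\lambda\in\mathcal L.\tag{9}$$

#### 7.3.3 Lower bound on a regular bound

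For each block, independently, draw $|I_B|$ independent uniform variables. Assign their order statistics to the elements of $I_B$, listed by nondecreasing $p$-value. Put $0$ outside $I$, and call $q$ the resulting vector.

By (b) and (c) of Lemma 7.1, with probability at least $1-4(D+1)Je^{-x}=1-\delta$, the counting function of the sample of each block satisfies
$$G(t)\ge\zeta(t)\ge|(I_B)_{\le t}|\qquad\text{for all }t\le\tau.$$
On this event, $q\le p^\tau$. Indeed, let $i$ be the $j$-th element of $I_B$. If $p_i\le\tau$, then $G(p_i)\ge j$, so $q_i\le p_i$. Otherwise $p_i^\tau=1$.

Now draw $g$ uniformly in $\mathcal G$, independently of $q$. Given the set $gI$, the order statistics are placed on each $gI_B$ in a uniformly random order. So $gq$ has independent uniform coordinates on $gI$ and vanishes elsewhere. This conditional law satisfies (Indep) with $\mathcal H_0=gI$.

Let $V$ be a regular bound at level $\beta$. With probability at least $1-\beta-\delta$, we obtain, for all $\ell$,
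$$V(gp,gS_\ell)=V(gp^\tau,gS_\ell)\ge V(gq,gS_\ell)\ge|gS_\ell\cap gI|=|S_\ell\cap I|.$$
By (9), with at least this probability over $g$,
$$F_\pi(gp,gS_\ell)\le e^\lambda\big(V(gp,gS_\ell)+\Lambda_2/\lambda\big)\qquad\text{for all }\ell\text{ and }\lambda\in\mathcal L.\tag{10}$$

#### 7.3.4 End of the proofs

For Theorem 3.2, the case $S=\varnothing$ is trivial. Otherwise choose a path through $S$, and take $\beta=1/2$ and $\delta=1/4$. Statement (10) has positive probability and does not depend on $g$, so it holds when $g$ is the identity.

For Theorem 3.4, integrate over $(p,(S_\ell))$. By invariance of the law, (10) holds with $g$ equal to the identity with probability at least $1-\beta-\delta$.

In both cases, writing $v=V(p,S)$, (6) and (10) give
$$\widehat V(p,S)\le e^{2\lambda}(v+\Lambda/\lambda)\qquad\text{for all }\lambda\in\mathcal L.$$
We may assume $v\le m$. If $v\le4\Lambda$, take $\lambda=1/2$ and use $(e-1)v\le3\sqrt{v\Lambda}+\Lambda$ and $2e\le6$. Otherwise $\lambda^*=\sqrt{\Lambda/v}$ lies in $[m^{-1/2},1/2)$, and some $\lambda\in\mathcal L$ lies in $(\lambda^*/2,\lambda^*]$. Since $e^{2\lambda}\le1+2\lambda+3\lambda^2$,
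$$\widehat V(p,S)\le v+(2\lambda v+\Lambda/\lambda)+3\lambda^2v+(2+3\lambda)\Lambda\le v+3\sqrt{v\Lambda}+7\Lambda.\qquad∎$$

### 7.4 Proof of Theorem 3.3

Let $\kappa=\log(1/\alpha)$ and $\varphi(z)=z+\sqrt{2\kappa z}+2\kappa$. For a union $R$ of $D$ regions, define
$$V_R(p,S)=\varphi(|R_{>\tau}|)/\sigma+|S\setminus R|.$$
The variable $|R_{>\tau}|$ is stochastically larger than a binomial with mean $\mu_0=\sigma|R\cap\mathcal H_0|$. By Chernoff's inequality, $|R_{>\tau}|\ge\mu_0-\sqrt{2\kappa\mu_0}$ with probability at least $1-\alpha$, and this implies $\mu_0\le\varphi(|R_{>\tau}|)$. So $V_R$ is a regular bound at level $\alpha$ that uses $D$ regions.

Let $L=\frac18\log(K/(4D))$. If $C$ is large enough, then $L\ge(\log K)/32$, $L\ge32$ and $\kappa\le DL/32$. Let $k\ge0$ be the largest integer with $\varphi(Dk)\le\sigma v$, and put
$$\Delta=\sqrt{kL}+L,\qquad n=\lfloor(k+\Delta)/\sigma\rfloor.$$
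The forest consists of $K$ disjoint regions of size $n$, with $m=Kn$.

Let $\mu=n\sigma\in[k+\Delta-1,k+\Delta]$. Bounding the Kullback–Leibler divergence between Bernoulli laws by the $\chi^2$ divergence,
$$\mathrm{KL}\big(\mathrm{Bin}(n,k/n)\,\|\,\mathrm{Bin}(n,\sigma)\big)\le\frac{(\mu-k)^2}{\tau\mu}\le\frac{2\Delta^2}{k+\Delta}\le4L.$$
The set $\{0,\dots,k\}$ has probability at least $1/2$ under the first law. If $\rho$ is its probability under the second, the data processing inequality gives $\frac12\log(1/\rho)-\log2\le4L$. Thus $\rho\ge e^{-8L}/4=D/K$.

Now let all $p$-values be independent and uniform. The number of regions having at most $k$ $p$-values above $\tau$ is $\mathrm{Bin}(K,\rho)$, so it is at least $D$ with probability at least $1/2$. Also, $W(p,S)\ge|S|$ for all $S$ with probability above $1/2$. Choose $p$ in both events, and let $S=R$ be the union of $D$ such regions. Then $V_R(p,S)\le v$ and $W(p,S)\ge Dn$.

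By maximality of $k$, we have $\sigma v<\varphi(D(k+1))$. Therefore
$$\sigma(Dn-v)\ge D\Delta-2D-\sqrt{2\kappa D(k+1)}-2\kappa\ge D\Delta\Big(1-\frac1{16}-\frac14-\frac1{16}\Big)\ge\frac{D\Delta}2.$$
In particular $\sigma v\le D(k+\Delta)\le2D(k+L)$, so $\sqrt{\sigma vDL}+DL\le(\sqrt2+1)D\Delta$. It follows that
$$Dn-v\ge\frac15\Big(\sqrt{vDL/\sigma}+DL/\sigma\Big).\qquad∎$$

### 7.5 Proof of Theorem 4.1

The idea is to look at the worst null configuration. There, no $p$-value can have a large influence, since otherwise making its hypothesis false would give a worse configuration. Small influences then force a small variance. This last step follows Kahn et al. (1988) and Talagrand (1994), with the reduction to binary digits of Bourgain et al. (1992). We modify it to allow for an extra term that is small only in $L^2$.

#### 7.5.1 The worst null configuration

Let $\theta=(\log k)/100$ and $\lambda=\sigma\theta/k$. Since $Z\le k$, the claim is trivial if $\theta\le1$, so assume $\theta>1$.

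Let $x$ be uniform on $[0,1]^m$. For $I\subseteq\mathbb N_m^*$, let $x^I$ equal $x$ on $I$ and $0$ elsewhere, and put
$$Z_I(x)=\max_S\big((|S\cap I|\wedge k)-V(x^I,S)\big)_+.$$
By monotonicity and the coupling $U_i\le p_i$, the variable $Z$ is stochastically smaller than $Z_{\mathcal H_0}$. Choose $I$ maximizing $\mathbb Ee^{\lambda Z_I}$, and let $f=e^{\lambda Z_I}$ and $\Phi=\mathbb Ef$. It suffices to show that $\Phi\le4$. We have $1\le f\le e^\theta$, and $\mathbb P(f=1)\ge1/2$ because $V$ has level $1/2$.

Choose measurably a set $S(x)$ attaining the maximum in $Z_I(x)$, and a subset $Y(x)\subseteq S(x)\cap I$ of size $|S(x)\cap I|\wedge k$. For $i\in I$, let $f_i=e^{\lambda Z_{I\setminus\{i\}}}$, which does not depend on $x_i$. Using the set $S(x)$ and the monotonicity of $V$,
$$Z_{I\setminus\{i\}}\ge Z_I-\mathbf 1_{\{i\in Y\}}.\tag{11}$$
Let $\epsilon_i=(\lambda/\sigma)\,\mathbb E[f\mathbf 1_{\{i\in Y\}}]$. Since $|Y|\le k=e^{100\theta}$,
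$$\sum_{i\in I}\epsilon_i\le\theta\Phi,\qquad\epsilon_i\le\theta e^\theta/k\le e^{-98\theta}.\tag{12}$$
The choice of $I$ gives $\mathbb Ef_i\le\mathbb Ef$. Together with (11), this yields
$$\mathbb E(f_i-f)_+\le\mathbb E(f-f_i)_+\le\sigma\epsilon_i.\tag{13}$$

#### 7.5.2 Influences

Write $\psi=\sqrt f=\sqrt{f_i}-u_i+w_i$, where $u_i=(\sqrt{f_i}-\psi)_+$ and $w_i=(\psi-\sqrt{f_i})_+$. By (11), $w_i\le(\lambda/2)\psi\mathbf 1_{\{i\in Y\}}$, so
$$\sum_{i\in I}\|w_i\|_2^2\le\frac{\theta^2\Phi}{4k}.\tag{14}$$

By regularity, $u_i$ is nondecreasing in $x_i$ and constant for $x_i\in(\tau,1]$. Let $\bar u_i$ be its value there, which is a function of the other coordinates. For $r\in[1,2]$ we have $u_i^r\le(f_i-f)_+$, because $\sqrt{f_i}+\psi\ge1\vee u_i$. Hence, by (13),
$$\mathbb E\bar u_i^r\le\mathbb Eu_i^r/\sigma\le\epsilon_i.$$

For $j\ge1$, let $\partial_{ij}u$ be half the difference between $u$ and $u$ evaluated with the $j$-th binary digit of $x_i$ flipped. With the other coordinates fixed, monotonicity gives
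$$\int_0^1|\partial_{ij}u_i|\,dx_i\le\int_0^{1-2^{-j}}\big(u_i(x_i+2^{-j})-u_i(x_i)\big)\,dx_i\le2^{-j}\bar u_i.$$
Since also $|\partial_{ij}u_i|\le\bar u_i$, we obtain
$$\mathbb E|\partial_{ij}u_i|^r\le2^{-j}\epsilon_i\qquad\text{for }r\in[1,2].\tag{15}$$

#### 7.5.3 Variance

We expand functions in the Walsh basis of $L^2([0,1]^I)$, indexed by the finite sets $T$ of digits $(i,j)$. The operator $\partial_{ij}$ keeps exactly the terms with $(i,j)\in T$. The hypercontractive inequality of Bonami (1970) states that $\sum_T2^{-|T|}\hat u(T)^2\le\|u\|_{3/2}^2$ for every $u\in L^2$. For $d>0$, separate the sets with $|T|>d$ from the others, apply this inequality to $\partial_{ij}u_i$, and use (15):
$$\sum_{j\ge1}\sum_{T\ni(i,j)}\frac{\hat u_i(T)^2}{|T|}\le\sum_{j\ge1}\Big(\frac{\|\partial_{ij}u_i\|_2^2}d+2^d\|\partial_{ij}u_i\|_{3/2}^2\Big)\le\frac{\epsilon_i}d+2^d\epsilon_i^{4/3}.$$

Let $T_i$ be the set of digits of $x_i$ in $T$. If $T_i\ne\varnothing$, then $\hat\psi(T)=\hat w_i(T)-\hat u_i(T)$, because $f_i$ does not depend on $x_i$. Therefore
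$$\operatorname{Var}\psi=\sum_{i\in I}\sum_{T\ne\varnothing}\frac{|T_i|}{|T|}\hat\psi(T)^2\le2\sum_{i\in I}\|w_i\|_2^2+2\sum_{i\in I}\Big(\frac{\epsilon_i}d+2^d\epsilon_i^{4/3}\Big).$$
Take $d=32\theta$, so that $2^d\epsilon_i^{1/3}\le e^{-10\theta}$. By (12) and (14),
$$\operatorname{Var}\psi\le\Phi\Big(\frac{\theta^2e^{-100\theta}}2+\frac1{16}+2\theta e^{-10\theta}\Big)\le\frac\Phi8.$$

On the other hand, $\psi-1$ vanishes with probability at least $1/2$. The Cauchy–Schwarz and triangle inequalities give
$$\operatorname{Var}\psi\ge\tfrac12\|\psi-1\|_2^2\ge\tfrac12(\sqrt\Phi-1)^2.$$
So $\sqrt\Phi-1\le\sqrt\Phi/2$, that is, $\Phi\le4$. ∎

### 7.6 Proofs of Corollary 4.2 and Proposition 4.3

#### 7.6.1 Proof of Corollary 4.2

Part (i) follows from Theorem 4.1 with $k=m$, Markov's inequality and a union bound.

For (ii), let
$$r_j=\frac{100\cdot2^j}{\sigma\log(2^j)}\log\frac{4Mj(j+1)}\alpha,\qquad j\ge1.$$
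In the same way, with probability at least $1-\alpha$, we have $|S\cap\mathcal H_0|\wedge2^j\le V_{\min}(p,S)+r_j$ for all $S$ and $j$. Hence
$$\widetilde V(p,S)=|S|\wedge\inf\big\{V_{\min}(p,S)+r_j:\ j\ge1,\ V_{\min}(p,S)+r_j<2^j\big\}$$
is a bound at level $\alpha$. Given $v\ge3$, choose $j$ with $2v<2^j\le4v$. Then $r_j\le\varepsilon(v)v$ for a suitable absolute $C$. If $\varepsilon(v)\le1$ and $V_{\min}(p,S)\le v$, this $j$ is allowed in the infimum. ∎

#### 7.6.2 Proof of Proposition 4.3

We use the tribes construction of Ben-Or and Linial (1985). Let $w$ be the largest integer with $2w2^w\log(3/(2\alpha))\le m$, and let $\rho=1-2^{-w}$. Let $T$ be the largest integer with $\rho^T\ge2\alpha/3$, let $T_0$ be the smallest with $\rho^{T_0}\le\alpha$, and put $r=T-T_0$. Since $2^{-w}\le\log(1/\rho)\le2^{1-w}$, we have $2wT\le m$ and, for large $m$,
$$r\ge2^{w-1}\log(3/2)-2\ge c_\alpha m/\log m.$$

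Take two collections of $T$ groups of $w$ hypotheses, all $2T$ groups being disjoint. For $j=1,2$, let $E_j$ be the event that every group of collection $j$ contains a $p$-value at most $1/2$. Put $V_j(p,S)=m-r\mathbf 1_{E_j}$. This function errs only if $E_j$ occurs and fewer than $r$ hypotheses are false. With so few false hypotheses, at least $T_0$ groups of the collection are entirely null, so $\mathbb P(E_j)\le\rho^{T_0}\le\alpha$. Thus $V_j$ is a bound at level $\alpha$, and it is regular.

When all $p$-values are independent and uniform, $E_1$ and $E_2$ are independent, and
$$\mathbb P(E_1\cup E_2)\ge\frac{4\alpha}3-\frac{4\alpha^2}9>\alpha.$$
So some $p\in E_1\cup E_2$ satisfies $W(p,\mathbb N_m^*)\ge m$, while $V_1\wedge V_2=m-r$ at this $p$. ∎

### 7.7 Proof of Proposition 5.1

After step $\ell$, we have $A_{\lambda,B}[t]=e^\lambda h_Bt+|S_\ell\cap B_{>t}|$, whose minimum over $t$ is $F_B^\lambda(S_\ell)$. A partition of $B$ into nodes is either $\{B\}$ or a union of partitions of its two children. By induction, $Vec_{\lambda,B}$ is the minimum of $\sum_{B'\in Q}(F_{B'}^\lambda(S_\ell)+6c_\lambda)$ over these partitions $Q$. This quantity can change only at nodes that contain $i_\ell$. The output is therefore (2).

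Store each array in a segment tree, which adds a constant to a prefix and returns the minimum in $O(\log m)$ operations. Each step updates at most $J(H+1)$ arrays. Initialization takes $O(m\log m+J(H+1)m)$ operations. Finally, $H=O(\log m)$ because $K\le2m-1$ (Durand, 2025). ∎
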